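\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assum}{Assumption Set}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\begin{document}

\title{On the Sample Complexity of Minimizing a Convex Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the classical model of stochastic convex programming the population risk is convex, while the observed losses need only be Lipschitz.
We study how many samples this model requires under an arbitrary norm.
The known lower bound is the Rademacher complexity of linear losses, the known upper bound is the regret of online learning, and the two can be far apart.
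We consider two settings.
In dimension $d$, for every norm and every bounded convex domain, we prove that the minimax excess risk with $N$ samples equals the linear Rademacher complexity up to a factor $O(\log^{5/2}(dN))$.
On some domains this lowers the sample size that is known to suffice from a power of $d$ to a power of $\log d$.
The dependence on $d$ cannot be removed: there are domains on which a constant number of samples suffices for linear losses, whereas a convex risk needs $(\log d)^{1-o(1)}$.
In the dimension-free setting the answer is governed by online learning instead.
Convex risks on the unit ball of a separable Banach space are learnable \emph{if and only if} the space is superreflexive, and then mirror descent learns them.
In particular, there is a space in which linear losses are learnable at rate $N^{-1/2}$ and convex risks are not learnable at all.
\end{abstract}

\section{Introduction}
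\label{sec:introduction}

Many learning tasks amount to minimizing an expected loss over a convex set, given $N$ independent samples of the loss.
Stochastic gradient descent and mirror descent solve such tasks under a weak requirement: the losses are Lipschitz and their \emph{expectation} is convex \citep{NY83,NJLS09}.
No individual loss has to be convex.
This distinction matters even in Euclidean space.
When only the risk is convex, stochastic gradient descent keeps its $N^{-1/2}$ rate, while regularized empirical risk minimization can fail for any choice of regularizer \citep{SSK21}.

We are interested in the statistical limits of this model when the norm and the domain are arbitrary.
The learner sees each sampled loss in full and may reuse it freely.
Three questions arise:
(i) is a convex risk harder to learn than a linear one?
(ii) can a learner that reuses its samples improve on the guarantees of online learning? and
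(iii) for which norms is there a guarantee that does not depend on the dimension?

The online version of the problem is well understood.
\citet{ST10} related the optimal regret to martingale type, and \citet{SST11} showed that mirror descent nearly attains it in every geometry.
The online-to-batch conversion turns this regret into an upper bound for our model.
The matching statistical lower bound is available when the classical Rademacher complexity of linear functions is comparable to its martingale analogue, as in $\ell_p$ spaces \citep{Sri12}.
These works leave the remaining geometries open.
A second line of work studies empirical risk minimization when every loss is convex.
\citet{SSSS09} and \citet{Fel16} showed that its sample complexity must depend on the dimension $d$; see also \citet{BL26}.
For the unit ball of a general norm, \citet{CLY23} proved that accuracy $\epsilon$ is reached with the number of samples needed for linear losses plus $\tilde O(d/\epsilon)$.
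Their bound is linear in $d$, and its proof uses the convexity of each loss.

In this paper we answer the first two questions up to logarithmic factors, and the third exactly.
In Section~\ref{sec:finite} we show that in every $d$-dimensional geometry the minimax excess risk is within a factor $O(\log^{5/2}(dN))$ of the linear Rademacher complexity.
We give a domain on which regret bounds and covering arguments need $\Omega(d^{1/4})$ samples to reach a small constant accuracy, while our bound needs $O(\log^5d)$.
We then prove that a power of $\log d$ is unavoidable.

In Section~\ref{sec:free} we turn to unit balls of Banach spaces.
There, convex risks are learnable exactly when the space has an equivalent uniformly convex norm.
Thus mirror descent is universal for statistical learnability in this model, although regret is a poor guide to the number of samples in finite dimension.
Section~\ref{sec:discussion} discusses what remains open.
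The proofs are collected in the appendices.

\section{Problem Setup}
\label{sec:setup}

Let $X$ be a separable real normed space, and let $B^*$ be the unit ball of its dual.
Let $W\subset X$ be a convex set of diameter $\Delta\in(0,\infty)$.
An \emph{instance} is the law of a random function $f:W\to\mathbb{R}$ with the following properties.

\begin{assum}
\label{as:model}
\leavevmode
\begin{enumerate}[label=A\arabic*,leftmargin=4em]
\item The loss is Lipschitz: $|f(w)-f(w')|\le\norm{w-w'}$ for all $w,w'\in W$.
\item The risk $F(w):=\E f(w)$ is finite and convex on $W$.
\end{enumerate}
\end{assum}

A learner knows $X$ and $W$, receives independent copies $f_1,\dots,f_N$ of $f$, and returns a point $\hat w\in W$, possibly at random.
The minimax excess risk is
\[
 \err_N(W):=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \Big(\E F(\hat w)-\inf_WF\Big).
\]
Our benchmark is the Rademacher complexity of linear losses,
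\[
 \Rad_n(W):=\sup_{g_1,\dots,g_n\in B^*}\ \E\sup_{w\in W}\frac1n\sum_{i=1}^n\sigma_i\ip{g_i}{w},
\]
where the $\sigma_i$ are independent uniform signs.
We omit $W$ when it is clear from the context.
By symmetrization, empirical risk minimization has excess risk at most $2\Rad_N$ when the losses are linear.
The following facts are standard; for lower bounds of this kind see \citet{Sri12}.
A proof is included in Appendix~\ref{apx:linear} to fix the constants.

\begin{prop}[Linear Benchmark]
\label{prop:linear}
The sequence $\Rad_n$ is non-increasing, $\Rad_{jn}\ge\Rad_n/\sqrt{2j}$ for all integers $j\ge1$, and $\Rad_n\ge\Delta/\sqrt{8n}$.
Moreover, $\err_N\ge\Rad_N/6$.
\end{prop}

Logarithms are natural unless a base is shown, and $I(\cdot\,;\cdot)$ denotes mutual information.

\section{Finite-Dimensional Setting}
\label{sec:finite}

\subsection{An Upper Bound for Every Geometry}

Our first result depends on the size of $W$ only through the \emph{logarithm} of its metric entropy.

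\begin{theorem}
\label{thm:upper}
Suppose that $W$ has a finite $(\Delta/N)$-net $V\subset W$.
Put $H:=\log|V|$ and $k:=\lceil\log_2(2+NH)\rceil$.
Under Assumption Set~\ref{as:model},
\[
 \err_N(W)\le30\,k^{5/2}\,\Rad_N(W).
\]
\end{theorem}

In dimension $d$, a volume argument gives a net with $H\le d\log(1+2N)$.
Together with Proposition~\ref{prop:linear} this yields the following.

\begin{cor}[Minimax Rate]
\label{cor:rate}
There is a universal constant $C$ such that, for every norm on $\mathbb{R}^d$, every bounded convex $W\subset\mathbb{R}^d$ and every $N\ge2$,
\[
 \tfrac16\,\Rad_N(W)\ \le\ \err_N(W)\ \le\ C\log^{5/2}(dN)\,\Rad_N(W).
\]
\end{cor}

\begin{remark}
The learner in Theorem~\ref{thm:upper} is an optimal strategy in a finite but very large zero-sum game.
The theorem concerns sample complexity only, and makes no claim about running time or the number of gradient evaluations.
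\end{remark}

\paragraph{Scope}
The domain need not be symmetric or related to the unit ball, and no smoothness is assumed.
The proof uses each sample only through a field of vectors in $B^*$ whose means are approximate subgradients of $F$.
It therefore also covers any bounded stochastic subgradient oracle whose random seed can be reused at different points.
It applies to totally bounded subsets of infinite-dimensional spaces as well.

\paragraph{Averaging the Target}
We place a prior on the instance and keep track of a \emph{target}, a nearly optimal point that may depend on the unknown instance.
Its cost is its mutual information with the instance, given the samples seen so far.
The main step replaces the target by a conditional average of itself.
Expanding $F$ to first order around this average bounds the increase in risk by a correlation between the target and one stochastic gradient.
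For a suitable conditioning, we show that this correlation is $O(k\Rad_n)$, and that the cost is halved after at most $4n$ further samples.
After $k$ rounds the target is almost independent of the instance given the data, so the learner can simulate it.

Several ingredients are borrowed.
Passing to a prior by minimax duality is common in online learning \citep{AABR09,BDKP15}.
Targets that trade accuracy for information appear in \citet{RVR22}, and the chain rule is used to select a good amount of conditioning in \citet{RT12}.
Our conditioning variable solves an information bottleneck problem \citep{TPB99}, whose connection with strong data processing inequalities is described by \citet{AGKN13}.
The step that is new, as far as we know, is Lemma~\ref{lem:correlation}.
It converts a strong data processing inequality into a bound in terms of $\Rad_n$.

\subsection{Example: Approximate Staircases}
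\label{sec:example}

Let $D\ge2$ be an integer, $K:=2^D$ and $\zeta\in(0,1/4]$.
A \emph{$(D,\zeta)$-staircase} is the convex hull of vectors $w_1,\dots,w_K\in\mathbb{R}^{\{0,\dots,K\}}$ that satisfy
\begin{equation}
\label{eq:staircase}
 |w_j(i)-\ind{j\le i}|\le\zeta\qquad\text{for all }i,j.
\end{equation}
We regard it as a subset of the linear span of these vectors, with the maximum norm.
Up to the error $\zeta$, this is the set of distribution functions on $K$ points with the Kolmogorov distance.
Allowing an error reduces the dimension exponentially, by the usual random projection bound on approximate rank \citep{ALSV13}.

\begin{prop}[Staircases]
\label{prop:staircase}
There is a $(D,\zeta)$-staircase whose span has dimension $O(D^3/\zeta^2)$.
Every $(D,\zeta)$-staircase has $\Rad_n\le2/\sqrt n+\zeta$.
On it, every online algorithm has worst-case expected regret at least $T/4$ against $T\le D$ linear losses from $B^*$.
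\end{prop}

Take $\zeta=D^{-1/2}$ with $D\ge16$, so that the dimension is $d=O(D^4)$.
For $N\le D$, no regret bound certifies an accuracy below $1/4$.
Covering arguments also need $\Omega(D)$ samples, because the $2^D$ points $w_j$ are at mutual distance at least $1/2$.
In the same range of $N$, Corollary~\ref{cor:rate} gives $\err_N=O(\log^{5/2}(D)/\sqrt N)$.

\subsection{The Dependence on the Dimension}

One might hope that $\err_N$ and $\Rad_N$ agree up to a constant.
Staircases with a smaller $\zeta$ show that they do not.

\begin{theorem}
\label{thm:lower}
There is a universal constant $c>0$ with the following property.
For every sufficiently large $d$, there are a normed space of dimension at most $d$ and a convex set $W$ of diameter at most $2$ in it, such that $\Rad_n(W)\le3/\sqrt n$ for all $n\le\sqrt d$, and
\[
 \err_N(W)\ge c\qquad\text{for all }\ N\le\frac{c\log d}{(\log\log d)^3}.
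\]
\end{theorem}

The ratio $\err_N/\Rad_N$ can thus reach $(\log d)^{1/2-o(1)}$.
The best exponent of the logarithm in Corollary~\ref{cor:rate} lies between $1/2$ and $5/2$.

\paragraph{Erased Digits}
In the proof, the risk is indexed by a string of $D$ binary digits.
Each sample erases each digit independently, with a probability $\eta$ that is an inverse power of $\log D$.
As long as $D\eta^N$ is large, many digits are missing from all the samples, and no learner can locate a good point.
The difficulty is to build, from the surviving digits alone, a loss whose mean is exactly convex and whose Lipschitz constant does not grow with $D$.

\section{Dimension-Free Setting}
\label{sec:free}

We now let $W$ be the unit ball $B_X$ of a Banach space.
Recall that $X$ is \emph{superreflexive} if it has an equivalent uniformly convex norm.
This is the condition under which online linear optimization over $B_X$ has sublinear regret \citep{Pis75,ST10}.

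\begin{theorem}
\label{thm:dichotomy}
Let $X$ be a separable Banach space.
Under Assumption Set~\ref{as:model}:
\begin{enumerate}[label=(\alph*)]
\item If $X$ is superreflexive, then $\err_N(B_X)=O(N^{-1/q})$ for some $q<\infty$.
\item If $X$ is not superreflexive, then $\inf_N\err_N(B_X)>0$.
\end{enumerate}
\end{theorem}

Part (a) is the known guarantee of mirror descent.
Our contribution is part (b), which holds for all learners, including those that evaluate every sampled loss at every point.

\begin{cor}[Linear versus Convex Risks]
\label{cor:separation}
There is a separable Banach space $X$ with $\Rad_N(B_X)=O(N^{-1/2})$ and $\inf_N\err_N(B_X)>0$.
\end{cor}

\begin{remark}
Long sequences of thresholds also obstruct differentially private classification \citep{ALMM19}.
Here the learner is under no constraint.
The obstruction comes from the freedom to correlate the noise in a loss across the points of the domain.
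\end{remark}

\section{Discussion}
\label{sec:discussion}

\paragraph{Insights}
When only the risk is convex, classical and online complexity answer different questions.
In finite dimension, the classical complexity determines the rate up to logarithmic factors.
For unit balls, online learnability determines whether any guarantee survives as the dimension grows.
The proofs suggest a common explanation.
In the upper bound, each batch of samples removes a constant fraction of the missing information about a good point.
In the lower bound, each sample leaves a fraction $\eta$ of it.
The number of batches is therefore roughly logarithmic in the metric entropy, which is small but unbounded.

\paragraph{Future Research}
We have not determined the exact power of the logarithm in Corollary~\ref{cor:rate}, and we do not have an efficient learner that attains it.
In an infinite-dimensional superreflexive space, our results do not decide whether the rate is $\Rad_N$ up to powers of $\log N$.
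This would follow if the metric entropy in Theorem~\ref{thm:upper} could be replaced by the online sample complexity.
Finally, the losses in Theorems~\ref{thm:lower} and~\ref{thm:dichotomy}(b) need not be convex, so these lower bounds make no claim about the narrower model in which every loss is convex.

\appendix
\numberwithin{equation}{section}

\section{Proof of Proposition~\ref{prop:linear}}
\label{apx:linear}

An average of $n+1$ terms is the average of its $n+1$ leave-one-out averages, which gives $\Rad_{n+1}\le\Rad_n$.

Next, repeat each of $g_1,\dots,g_n$ exactly $j$ times.
The coefficient of $g_i$ becomes a sum of $j$ signs.
It has the law of a uniform sign times an independent magnitude, whose mean $b_j$ is at least $\sqrt{j/2}$ by Khintchine's inequality.
By Jensen's inequality, the Rademacher average of the repeated list is at least $b_j/j$ times that of the original list.
Hence $\Rad_{jn}\ge\Rad_n/\sqrt{2j}$.
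Since $\Rad_1=\Delta/2$, we also get $\Rad_n\ge\Delta/\sqrt{8n}$.

For the last claim, repeat each of $g_1,\dots,g_N$ three times to obtain $\tilde g_1,\dots,\tilde g_{3N}$.
Draw signs $\sigma_1,\dots,\sigma_{3N}$ once, and let $f=-\sigma_l\ip{\tilde g_l}{\cdot}$ for a uniform index $l$.
Since $b_3=3/2$, the mean of $\sup_W(-F)$ is at least half the Rademacher average of $g_1,\dots,g_N$.
Even if the indices are revealed, the learner sees at most $N$ signs, and the others have conditional mean zero.
Thus $\E[-F(\hat w)]\le N\Rad_N/(3N)$, where we pad the observed list with zeros if needed.
Taking the supremum over the $g_i$ gives $\err_N\ge\Rad_N/2-\Rad_N/3$.
\hfill$\Box$

\section{Proof of Theorem~\ref{thm:upper}}
\label{apx:upper}

By scaling, assume $\Delta=1$.
Then every excess risk lies in $[0,1]$.
If $N<4k$, the claim follows from $\Rad_N\ge1/\sqrt{8N}$.
So assume $N\ge4k$, and put $\delta:=1/N$ and $n:=\lfloor N/(4k)\rfloor$.
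Note that $H2^{-k}\le1/N$.

\subsection{Reduction to a Finite Bayesian Problem}

\begin{lemma}
\label{lem:discrete}
There are a finite set $\Gamma\subset B^*$ and a map $f\mapsto z\in\Gamma^V$, both independent of the instance, such that
\begin{equation}
\label{eq:cut}
 F(v)-F(u)\le\E\ip{z(v)}{v-u}+3\delta\qquad\text{for all }u,v\in V.
\end{equation}
\end{lemma}

\begin{proof}
Work in the affine hull of $V$, which is finite-dimensional, and let $X_0$ be its space of directions.
Let $\xi$ be uniform on the convex hull of $V$, and put $x:=(1-\delta)v+\delta\xi$.
By the theorems of Rademacher and Fubini, for almost every value of $x$ the loss $f$ is almost surely differentiable at $x$ along $X_0$.
Its gradient lies in the unit ball of $X_0^*$, and by dominated convergence its mean is $\nabla F(x)$.
Convexity gives $F(x)-F(u)\le\ip{\nabla F(x)}{x-u}$.
Since $\norm{x-v}\le\delta$, we get
$F(v)-F(u)\le\ip{\nabla F(x)}{v-u}+2\delta$.

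Let $z(v)$ be the point nearest to $\E_\xi\nabla f(x)$ in a fixed finite $\delta$-net of the unit ball of $X_0^*$.
This rounding costs at most $\delta\norm{v-u}\le\delta$.
Finally, extend each point of the net to an element of $B^*$ by the Hahn--Banach theorem.
\end{proof}

The learner uses only the fields $z_1,\dots,z_N$ and returns a point of $V$.
It has finitely many deterministic strategies.
By the minimax theorem, it suffices to bound the Bayes excess risk under every finitely supported prior on instances.

Fix such a prior.
Let $J$ be the random instance, $F_J$ its risk, and $L_J:=F_J-\inf_WF_J$.
All random variables in the rest of this appendix take finitely many values.
We say that $Y$ is \emph{drawn from} $U$ if it is a function of $U$ and of fresh independent randomness.

\subsection{Compressing the Target}

\begin{lemma}
\label{lem:correlation}
Let $U\in V$ and $z\in\Gamma^V$ be jointly distributed.
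Suppose that
\begin{equation}
\label{eq:sdpi}
 I(Y;z)\le\frac1{2n}\,I(Y;U)\qquad\text{for every $Y$ drawn from $U$.}
\end{equation}
Then, for every fixed $v\in V$,
\[
 \E\ip{z(v)}{\E U-U}\le2k\Rad_n+\sqrt{2/N}.
\]
\end{lemma}

\begin{proof}
Write $g:=z(v)$ and $\bar g:=\E g$.
We build a Markov chain $z,U_0,U_1,\dots,U_k$ with $U_0:=U$.
Given $U_i$, use fresh randomness to draw $g_1,\dots,g_n$ independently from the conditional law of $g$ given $U_i$.
Let $\hat g$ be their average, and let $U_{i+1}$ maximize $\ip{\bar g-\hat g}{u}$ over $u\in V$, with a fixed rule for ties.
Put $S_i:=\E\ip{\bar g-g}{U_i}$.
The quantity to be bounded is $S_0$.

Each step loses little correlation.
Let $g^\circ:=\E[g\mid U_i]$.
Since $g$ and $U_{i+1}$ are independent given $U_i$,
\begin{align*}
 S_{i+1}
 &=\E\ip{\bar g-\hat g}{U_{i+1}}-\E\ip{g^\circ-\hat g}{U_{i+1}}\\
 &\ge\E\ip{\bar g-\hat g}{U_i}-\E\sup_{w\in W}\ip{g^\circ-\hat g}{w}
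 \ \ge\ S_i-2\Rad_n.
\end{align*}
The last inequality is symmetrization, applied conditionally on $U_i$.

Each step also halves the information about $z$.
By data processing and the conditional independence of the $g_l$,
\[
 I(U_{i+1};U)\le I(U_{i+1};U_i)\le I(g_1,\dots,g_n;U_i)\le n\,I(g;U_i)\le n\,I(z;U_i).
\]
As $U_{i+1}$ is drawn from $U$, Eq.~\eqref{eq:sdpi} gives $I(U_{i+1};z)\le I(U_i;z)/2$.
Hence $I(U_k;g)\le H2^{-k}\le1/N$.

Finally, $S_k$ is the difference between the means of $\ip{g}{U_k-v}\in[-1,1]$ under the product of the marginal laws of $(g,U_k)$ and under their joint law.
Pinsker's inequality gives $S_k\le\sqrt{2I(U_k;g)}\le\sqrt{2/N}$.
Since $S_0\le S_k+2k\Rad_n$, the lemma follows.
\end{proof}

Condition~\eqref{eq:sdpi} can always be arranged by conditioning.
Put
\[
 \epsilon_0:=2k\Rad_n+\sqrt{2/N}+4\delta.
\]

\begin{lemma}
\label{lem:compress}
Let $J$ be any finitely supported random instance and let $U\in V$ be jointly distributed with it.
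Let $z$ be a sample from $J$ that is independent of $U$ given $J$.
Then there is $U'\in V$, drawn from $U$, with
\[
 I(U';U)\le2n\,I(U;z)\qquad\text{and}\qquad\E L_J(U')\le\E L_J(U)+\epsilon_0.
\]
\end{lemma}

\begin{proof}
Among all $Y$ drawn from $U$, choose one that maximizes
\begin{equation}
\label{eq:bottleneck}
 I(Y;z)-\frac1{2n}\,I(Y;U).
\end{equation}
To see that a maximizer exists, note that choosing $Y$ amounts to writing the law of $U$ as a finite mixture $\sum_yP(y)\mu_y$.
The objective then equals $\sum_yP(y)\phi(\mu_y)$ for a continuous function $\phi$ on the simplex over the support of $U$.
The convex hull of the graph of $\phi$ is compact, so the maximum is attained.

A constant $Y$ gives the value zero in Eq.~\eqref{eq:bottleneck}.
Therefore
\[
 I(Y;U)\le2n\,I(Y;z)\le2n\,I(U;z).
\]
Moreover, Eq.~\eqref{eq:sdpi} holds conditionally on every event $\{Y=y\}$ of positive probability.
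Indeed, if some $Y'$ violated it, then appending $Y'$ to $Y$ on that event would increase Eq.~\eqref{eq:bottleneck}, by the chain rule.

Let $v_y\in V$ be within $\delta$ of the conditional average $\E[U\mid Y=y]\in W$, and set $U':=v_Y$.
The information bound follows by data processing.
Given $J$, the sample $z$ is independent of $(U,Y)$.
So Eq.~\eqref{eq:cut} gives
\begin{align*}
 \E\big[F_J(v_y)-F_J(U)\mid Y=y\big]
 &\le\E\big[\ip{z(v_y)}{v_y-U}\mid Y=y\big]+3\delta\\
 &\le\E\big[\ip{z(v_y)}{\E[U\mid Y=y]-U}\mid Y=y\big]+4\delta.
\end{align*}
By Lemma~\ref{lem:correlation}, applied to the conditional law, this is at most $\epsilon_0$.
\end{proof}

\subsection{Iterating the Compression}

Call $U\in V$ a \emph{target at time $t$} if, given $J$, the later samples $z_{t+1},z_{t+2},\dots$ are independent of $(U,z_{\le t})$.
Its \emph{cost} is $I(U;J\mid z_{\le t})$.
A minimizer of $F_J$ over $V$ is a target at time $0$, with cost at most $H$ and excess risk at most $\delta$.

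Let $U$ be a target at time $t$ with cost $a$.
By the chain rule and data processing,
\[
 \sum_{s=t}^{t+4n-1}I(U;z_{s+1}\mid z_{\le s})=I(U;z_{t+1},\dots,z_{t+4n}\mid z_{\le t})\le a.
\]
Fix an $s$ whose term is at most $a/(4n)$.
Apply Lemma~\ref{lem:compress} to $(J,U,z_{s+1})$, conditionally on each value of $z_{\le s}$.
The resulting $U'$ is drawn from $(U,z_{\le s})$, so it is a target at time $s$.
Its expected excess risk exceeds that of $U$ by at most $\epsilon_0$, and its cost satisfies
\[
 I(U';J\mid z_{\le s})\le I(U';U\mid z_{\le s})\le2n\cdot\frac a{4n}=\frac a2.
\]

After $k$ such rounds we have a target $U$ at some time $t\le4nk\le N$, with cost at most $1/N$ and $\E L_J(U)\le\delta+k\epsilon_0$.
The learner returns a fresh draw $\hat w$ from the conditional law of $U$ given $z_{\le t}$.
The relative entropy of the law of $(J,z_{\le t},U)$ with respect to that of $(J,z_{\le t},\hat w)$ is the cost of $U$.
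By Pinsker's inequality,
\[
 \E L_J(\hat w)\le\delta+k\epsilon_0+\frac1{\sqrt{2N}}\le2k^2\Rad_n+\frac{7.2\,k}{\sqrt N}.
\]
Since $N\le8kn$, Proposition~\ref{prop:linear} gives $\Rad_n\le4\sqrt k\,\Rad_N$ and $N^{-1/2}\le\sqrt8\,\Rad_N$.
The right side is thus at most $(8k^{5/2}+21k)\Rad_N\le30k^{5/2}\Rad_N$.
\hfill$\Box$

\section{Proof of Proposition~\ref{prop:staircase}}
\label{apx:staircase}

Consider vectors indexed by the dyadic subintervals of $\{1,\dots,K\}$.
Let $a_j$ be the indicator of the $D+1$ intervals that contain $j$.
Let $b_i$ be the indicator of a partition of $\{1,\dots,i\}$ into at most $D$ such intervals.
Then $\ip{b_i}{a_j}=\ind{j\le i}$, and all these vectors have squared Euclidean norm at most $D+1$.
By the lemma of \citet{JL84}, a linear map into dimension $O(D^2\log K/\zeta^2)$ changes each of these inner products by at most $\zeta$.
The matrix of the new inner products has rank $O(D^3/\zeta^2)$, and its columns satisfy Eq.~\eqref{eq:staircase}.

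Every element of $B^*$ is the restriction of a vector in the unit ball of $\ell_1$.
The Rademacher average is convex in each $g_l$, so it suffices to consider signed coordinate functionals.
For these it is at most
\[
 \zeta+\frac1n\,\E\max_j\sum_{l=1}^n\sigma_l\ind{j\le i_l}
\]
for some indices $i_l$.
After sorting the $i_l$, the sums are partial sums of a simple random walk.
Doob's inequality bounds the expectation by $2\sqrt n$.

For the regret, start with the interval $(0,K]$.
In each round, let $i$ be the midpoint of the current interval, draw a uniform sign $\sigma$, and present the loss $w\mapsto\sigma w(i)$.
Keep the right half of the interval if $\sigma=1$ and the left half otherwise.
Any algorithm has expected loss zero.
For $j$ in the final interval, the loss of $w_j$ in each round is at most $-\ind{\sigma=-1}+\zeta$.
The expected regret is thus at least $T(1/2-\zeta)\ge T/4$.
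\hfill$\Box$

\section{A Lower Bound for Trees}
\label{apx:tree}

Theorems~\ref{thm:lower} and~\ref{thm:dichotomy}(b) both follow from one construction.
\emph{Nodes} are binary strings of length at most $D$, and \emph{leaves} are those of length $D$.
We write $|v|$ for the length of $v$, and $u\preceq v$ if $u$ is a prefix of $v$.
For large $D$, set
\[
 M:=\lceil(\log\log D)^2\rceil,\qquad
 \lambda_i:=(4D)^{-i-1}\quad(1\le i\le M),\qquad
 \delta_D:=\lambda_M/4.
\]

\begin{assum}
\label{as:tree}
For some $q\ge1$ and $\gamma>0$, every node $v$ has an affine function $x_v:W\to\mathbb{R}$ and a function $m_v:W\to[0,1]$, called its mass, such that:
\begin{enumerate}[label=B\arabic*,leftmargin=4em]
\item Both $x_v$ and $m_v$ are $1$-Lipschitz.
\item $m_{v0}^q+m_{v1}^q\le m_v^q$ whenever $v$ is not a leaf.
\item $|x_v|\le m_v+\delta_D$.
\item For every leaf $\theta$ there is $w_\theta\in W$ with $x_v(w_\theta)\ge\gamma$ for all $v\preceq\theta$.
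\end{enumerate}
\end{assum}

\begin{lemma}
\label{lem:tree}
For all $q$ and $\gamma$ there are $c>0$ and $D_0$ such that Assumption Set~\ref{as:tree} with $D\ge D_0$ implies $\err_N(W)\ge c$ for all $N\le c\log D/\log\log D$.
\end{lemma}

In this appendix $\delta:=\delta_D$, and $C$ denotes constants that depend only on $q$.
We use the further parameters
\[
 \alpha_0:=2^{-1/q},\quad
 \alpha:=\frac{1+\alpha_0}2,\quad
 Q:=\Big\lceil\frac{\log(1/\delta)}{\log(1/\alpha)}\Big\rceil,\quad
 \tau:=\frac1{6Q},\quad
 \eta:=\tau^2.
\]
Note that $Q\le CM\log D$, so $\log Q\le C\log\log D$.

\subsection{The Risk}

For $\lambda\in\{\lambda_1,\dots,\lambda_M\}$, define
\[
 A_v^\lambda:=\min_{u\preceq v}\big(x_u+|u|\lambda\big),\qquad
 \Psi_v^\lambda:=
 \begin{cases}
  A_v^\lambda&\text{if $v$ is a leaf},\\
  \min\{A_v^\lambda,(|v|+1)\lambda\}&\text{otherwise},
 \end{cases}
\]
and let $\Psi_v:=\frac1M\sum_{i=1}^M\Psi_v^{\lambda_i}$.
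These functions are concave and $1$-Lipschitz.
The risk indexed by a leaf $\theta$ will be a constant multiple of $-\Psi_\theta$.
Affine pieces with increasing offsets are the usual device in oracle lower bounds \citep{NY83}.
We average over $M$ sizes of offset in order to obtain the second claim of the next lemma.

\begin{lemma}
\label{lem:increments}
At every point of $W$ the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $m_p\le\delta$, then $\Psi_u=\Psi_p$ for all $u\succeq p$.
\item Let $p_1\prec\dots\prec p_r\prec u$ be nodes with $m_{p_r}>0$ and $m_{p_{l+1}}\le\alpha m_{p_l}$ for $l<r$.
For any $s_1,\dots,s_r\in[0,s]$,
\[
 \sum_{l=1}^rs_l\frac{|\Psi_u-\Psi_{p_l}|}{m_{p_l}}\le\frac{3s}{1-\alpha}+\frac2M\sum_{l=1}^rs_l.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\lambda$.
By B2 and B3, $|x_u|\le m_p+\delta$ for all $u\succeq p$.
Hence, for all $u\succeq p$, including $u=p$,
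\begin{equation}
\label{eq:interval}
 \min\{A_p^\lambda,\ (|p|+1)\lambda-m_p-\delta\}\ \le\ \Psi_u^\lambda\ \le\ A_p^\lambda\ \le\ |p|\lambda+m_p+\delta.
\end{equation}
Since $\delta\le\lambda/4$, it follows that
\begin{equation}
\label{eq:width}
 |\Psi_u^\lambda-\Psi_p^\lambda|\le(2m_p-\lambda/2)_+.
\end{equation}
This proves (a).

For (b), bound the corresponding sum for $\Psi^\lambda$ by splitting the nodes $p_l$ according to their mass.
By Eq.~\eqref{eq:width}, nodes of mass at most $\lambda/4$ contribute nothing, and a node with mass in $(\lambda/4,D\lambda)$ contributes at most $2s_l$.
The $M$ intervals $(\lambda_i/4,D\lambda_i)$ are disjoint, so after averaging over $i$ these nodes contribute at most $\frac2M\sum_ls_l$.

It remains to treat the nodes of mass at least $D\lambda$.
Let $p$ be the deepest of them with $\Psi_p^\lambda\ne\Psi_u^\lambda$; if there is none, they contribute nothing.
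By Eq.~\eqref{eq:interval}, we must have $A_p^\lambda>(|p|+1)\lambda-m_p-\delta\ge-m_p$.
The same equation then gives $\Psi_u^\lambda\in[-m_p,2m_p]$.
For $p_l\preceq p$ we have $A_{p_l}^\lambda\ge A_p^\lambda$, and so $-m_p\le\Psi_{p_l}^\lambda\le D\lambda\le m_p$.
These nodes therefore contribute at most $s\sum_{p_l\preceq p}3m_p/m_{p_l}\le3s/(1-\alpha)$.
\end{proof}

\subsection{The Losses}

Let $h(t):=e^{1-1/t}$ for $0<t<1$, with $h:=0$ for $t\le0$ and $h:=1$ for $t\ge1$.
On $(0,1)$ we have $h'(t)=h(t)/t^2$.
Separating the cases $t\ge1/r$ and $t<1/r$ shows that, for every $r\ge2$,
\begin{equation}
\label{eq:hazard}
 h'(t)\le2\qquad\text{and}\qquad h'(t)\le r^2h(t)+r^2e^{1-r}.
\end{equation}
The function $(1-h)^2$ is continuously differentiable, and its derivative vanishes outside $(0,1)$.
For a child $v$ of a node $p$, put
\[
 t_v:=\frac1{\alpha-\alpha_0}\Big(\alpha-\frac{m_v}{\max\{m_p,\delta\}}\Big),\qquad
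 c_v:=(1-h(t_v))^2.
\]
By B2, at most one child of $p$ has $t_v<1$.
So at most one child has $c_v>0$.

Fix a leaf $\theta$, and erase each of its $D$ digits independently with probability $\eta$.
We define a function $\varphi_p$ for every node $p$, starting from the leaves.
At a leaf, $\varphi_p:=\Psi_p$.
At a node $p$ of length $j-1$, let
\[
 G_p:=c_{p0}\varphi_{p0}+c_{p1}\varphi_{p1}+(1-c_{p0}-c_{p1})\Psi_p,
\]
and set
\begin{equation}
\label{eq:recursion}
 \varphi_p:=
 \begin{cases}
  G_p&\text{if digit $j$ is erased},\\
  (\varphi_{p\theta_j}-\eta G_p)/(1-\eta)&\text{otherwise}.
 \end{cases}
\end{equation}
Thus $G_p$ guesses the missing digit when one child carries most of the mass, and falls back on $\Psi_p$ when neither does.
Equation~\eqref{eq:recursion} is an augmented inverse probability weighting step \citep{RRZ94}.
Related unbiased estimators for erased strings are used by \citet{DRWY12}.

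Let $\varphi$ be the function at the root.
It depends on $\theta$ only through the digits that are not erased.
Given the erasures of the digits after $j$, the mean of $\varphi_p$ is $\varphi_{p\theta_j}$.
By induction along the prefixes of $\theta$,
\begin{equation}
\label{eq:unbiased}
 \E\varphi=\Psi_\theta.
\end{equation}

\begin{lemma}
\label{lem:lipschitz}
For every $\theta$ and every pattern of erasures, $\varphi$ is $C_0$-Lipschitz on $W$, where $C_0$ depends only on $q$.
\end{lemma}

\begin{proof}
Write Eq.~\eqref{eq:recursion} as $\varphi_p=\kappa_p\Psi_p+\sum_ve_v\varphi_v$, where $v$ ranges over the two children of $p$ and $\kappa_p+\sum_ve_v=1$.
Call a node $p$ of length $j-1$ \emph{erased} if digit $j$ is erased.
At an erased node, $e_v=c_v$.
At any other node, $e_v=(\ind{v=p\theta_j}-\eta c_v)/(1-\eta)$.

Restrict all functions to a segment in $W$, traversed at unit speed, and let a dot denote the derivative along it.
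At a given point, call $p$ \emph{terminal} if it is a leaf or $m_p\le\delta$.
By Lemma~\ref{lem:increments}(a), $\varphi_p=\Psi_p$ at terminal nodes.
All our functions are Lipschitz on the segment with some constant, and the derivative of a Lipschitz function vanishes almost everywhere on its zero set.
So at almost every point all derivatives exist, and $\dot\varphi_p=\dot\Psi_p$ at every terminal node.
It suffices to bound $|\dot\varphi|$ at such a point.
At a non-terminal node,
\begin{equation}
\label{eq:derivative}
 \dot\varphi_p=\kappa_p\dot\Psi_p+\sum_ve_v\dot\varphi_v+\sum_v\dot e_v(\varphi_v-\Psi_p).
\end{equation}

\emph{A dominating walk.}
Call the edge from a non-terminal node $p$ to its child $v$ a \emph{drop} if $m_v<\alpha m_p$, that is, if $t_v>0$.
Masses are at most $1$ and do not increase along a path, so every path has at most $Q$ drops.
We define an auxiliary random walk from the root.
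It stops at terminal nodes.
At a non-terminal node $p$ of length $j-1$ it behaves as follows.
\begin{enumerate}[label=(\roman*)]
\item If $p$ is erased, it moves to each child $v$ with probability $1-h(t_v)$.
It stops with the remaining probability $h_p:=\min_vh(t_v)$.
\item If $p$ is not erased and the edge to $p\theta_j$ is not a drop, it moves to $p\theta_j$.
\item Otherwise it moves to $p\theta_j$ with probability $1-2\tau$, moves to the other child with probability $\tau$, and stops with probability $\tau$.
\end{enumerate}
Let $\pi_v$ be the probability of the move to $v$, and let $U$ be the node where the walk stops.

We compare the coefficients with these probabilities.
In case (i), $e_v=\pi_v^2\le\pi_v$ and $0\le\kappa_p\le2h_p$.
In case (ii), $c_{p\theta_j}=1$, and the coefficients equal the probabilities.
In case (iii), the coefficient of $p\theta_j$ is at most $1/(1-\eta)\le\pi_{p\theta_j}/(1-3\tau)$, and the other two have absolute value at most $\eta/(1-\eta)\le\tau$.
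The factor $1/(1-3\tau)$ occurs only on drops, and $(1-3\tau)^{-Q}\le2$.
Put $\kappa_u:=1$ at terminal nodes.
Then the product of the $|e_v|$ along the path to $u$, multiplied by $|\kappa_u|$, is at most $4\,\mathbb{P}(U=u)$.

\emph{Derivatives of the coefficients.}
Call a non-terminal node $p$ \emph{soft} if it has a child $v$ with $0<t_v<1$.
Both edges out of a soft node are drops.
At other nodes, $\dot e_v=0$ for both children.
At a soft node, B1 gives $|\dot t_v|\le C/m_p$, and hence $|\dot c_v|\le C(1-h(t_v))h'(t_v)/m_p$.
The derivative of $c$ at the other child is zero.
It follows that, for both children $v'$ of $p$,
\[
 |\dot e_{v'}|\le\pi_{v'}\frac{s_p}{m_p},\qquad\text{where}\quad
 s_p:=
 \begin{cases}
  Ch'(t_v)&\text{if $p$ is erased},\\
  C\tau&\text{otherwise}.
 \end{cases}
\]
In the second case we used $\eta=\tau^2$ and the fact that the walk is in case (iii), so that $\pi_{v'}\ge\tau$.

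\emph{Summation.}
Unroll Eq.~\eqref{eq:derivative} down to the terminal nodes.
Also expand each $\varphi_v-\Psi_p$ by the recursion into a combination of the differences $\Psi_u-\Psi_p$ with $u\succeq v$, using that the coefficients sum to one.
Every term is a product of coefficients along a path, with at most one factor differentiated.
The factorwise bounds above and $|\dot\Psi_u|\le1$ give
\[
 |\dot\varphi|\le4\,\E\Big[1+\sum_{p\prec U,\ p\text{ soft}}s_p\frac{|\Psi_U-\Psi_p|}{m_p}\Big],
\]
where the expectation is over the walk.
Each soft node is followed by a drop, and $s_p\le C$ by Eq.~\eqref{eq:hazard}.
So Lemma~\ref{lem:increments}(b) applies, and
\[
 |\dot\varphi|\le C+\frac8M\,\E\sum_{p\prec U,\ p\text{ soft}}s_p.
\]
The sum has at most $Q$ terms.
Nodes that are not erased contribute at most $C\tau Q\le C$.
For erased nodes, apply Eq.~\eqref{eq:hazard} with $r:=2+\log Q$.
The expected sum of $h_p$ over the non-terminal erased nodes visited by the walk is the probability that it stops at one of them, which is at most $1$.
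These nodes thus contribute at most $Cr^2(1+Qe^{1-r})\le Cr^2$.
Since $r^2\le C(\log\log D)^2\le CM$, we conclude that $|\dot\varphi|\le C$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:tree}}

By Eq.~\eqref{eq:unbiased} and Lemma~\ref{lem:lipschitz}, the loss $f:=-\varphi/C_0$ satisfies Assumption Set~\ref{as:model}, with risk $-\Psi_\theta/C_0$.
By B4, $\sup_W\Psi_\theta\ge\gamma$.
By B3, $\Psi_\theta\le m_\theta+\delta+D\lambda_1\le m_\theta+1/D$.

Draw $\theta$ uniformly, and reveal to the learner the erasure patterns and the surviving digits of all $N$ samples.
These determine the losses.
Let $B$ be the number of digits erased in every sample, so that $B$ is binomial with parameters $D$ and $\eta^N$.
Given the data, $\theta$ is uniform on $2^B$ leaves.
By B2, the sum of $m_\theta(w)^q$ over all leaves is at most $1$, for every $w$.
H\"older's inequality therefore gives
\[
 \E\,m_\theta(\hat w)\le\E\,2^{-B/q}\le\exp\big(-(1-\alpha_0)D\eta^N\big).
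\]
Since $\log(1/\eta)\le C\log\log D$, we have $D\eta^N\ge\sqrt D$ whenever $N\le c\log D/\log\log D$ and $c$ is small enough.
For large $D$, the expected excess risk is then at least $\gamma/(2C_0)$.
\hfill$\Box$

\section{Proof of Theorem~\ref{thm:lower}}
\label{apx:lower}

Let $W$ be the $(D,\zeta)$-staircase of Proposition~\ref{prop:staircase} with $\zeta:=\delta_D/2$.
Identify the nodes with the dyadic intervals $(a,b]\subset(0,K]$ in the usual way.
For $w\in W$, put $w^+(a):=\max_{i\le a}w(i)$ and $w^-(b):=\min_{i\ge b}w(i)$, and define
\[
 x_{(a,b]}(w):=\tfrac12\big(w(b)-w(a)\big),\qquad
 m_{(a,b]}(w):=\tfrac12\big(w^-(b)-w^+(a)\big)_+.
\]
We verify Assumption Set~\ref{as:tree} with $q=1$ and $\gamma=1/4$.
Condition B1 is clear, and the masses are at most $1/2+\zeta\le1$.

For B2, let $a<i<b$.
Both $w^+$ and $w^-$ are non-decreasing, and $w^-(i)\le w^+(i)$.
Hence each of $w^-(i)-w^+(a)$ and $w^-(b)-w^+(i)$, and also their sum, is at most $w^-(b)-w^+(a)$.
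Taking positive parts gives B2.

For B3, note that $w$ is within $\zeta$ of a non-decreasing vector $y$.
Both $x_{(a,b]}(w)$ and $m_{(a,b]}(w)$ are then within $\zeta$ of $(y(b)-y(a))/2\ge0$.
For B4, we have $x_{(a,b]}(w_j)\ge1/2-\zeta\ge1/4$ whenever $j\in(a,b]$.

Given $d$, take the largest $D$ for which the dimension bound $O(D^3/\zeta^2)$ is at most $d$.
Since $\log(1/\zeta)=(1+o(1))\log D\,(\log\log D)^2$, we have $\log d=(2+o(1))\log(1/\zeta)$.
For large $d$ this gives $\zeta\le d^{-1/4}$, and so $\Rad_n\le3/\sqrt n$ for $n\le\sqrt d$.
It also shows that $\log D/\log\log D$ is of order $\log d/(\log\log d)^3$.
Lemma~\ref{lem:tree} completes the proof.
\hfill$\Box$

\section{Proof of Theorem~\ref{thm:dichotomy} and Corollary~\ref{cor:separation}}
\label{apx:dichotomy}

We use the following published results.
\begin{enumerate}[label=(F\arabic*),leftmargin=4em]
\item If $X$ is superreflexive, then for some $q<\infty$ online mirror descent over $B_X$ has regret $O(N^{1-1/q})$ against any $N$ linear losses from $B^*$ \citep{Pis75,ST10,SST11}.
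\item A real Lipschitz function on an open subset of a separable Banach space is G\^ateaux differentiable outside a set that is null for every non-degenerate Gaussian measure \citep{Phe78}.
\item If $X$ is not superreflexive, then there are arbitrarily long finite sequences $w_j\in B_X$ and $g_i\in B^*$ with $\ip{g_i}{w_j}=\frac12\ind{j\le i}$ \citep{Jam72}.
\item A Banach space either contains almost isometric copies of $\ell_1^n$ for every $n$, or has type $p$ for some $p\in(1,2]$ \citep{Pis73}.
Type $p$ means that $\E\norm{\sum_l\sigma_ly_l}\le T(\sum_l\norm{y_l}^p)^{1/p}$ for a constant $T$ and all finite sequences $(y_l)$.
\item There is a non-reflexive Banach space of type $2$ \citep{Jam78}.
\end{enumerate}

\subsection{The Superreflexive Case}

We only need to supply gradients, since the losses may not be differentiable.
Let $\xi_t$ be independent copies of a non-degenerate Gaussian vector conditioned to lie in the open unit ball.
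When mirror descent plays $w_t$, give it the G\^ateaux derivative $g_t\in B^*$ of $f_t$ at $(1-1/N)w_t+\xi_t/N$.
This derivative exists almost surely by (F2).
As in Lemma~\ref{lem:discrete}, for every $u\in B_X$,
\[
 \E F(w_t)-F(u)\le\E\ip{g_t}{w_t-u}+4/N.
\]
By (F1) and convexity, the average of the $w_t$ has excess risk $O(N^{-1/q})$.

\subsection{The Non-Superreflexive Case}

If $X^*$ contains almost isometric copies of every $\ell_1^n$, then $\Rad_N(B_X)=1$ for all $N$, and Proposition~\ref{prop:linear} gives $\err_N\ge1/6$.
By (F4), we may therefore assume that $X^*$ has type $p>1$ with constant $T$.
Put $q:=p/(p-1)$ and $C_1:=8T+14$.
The next lemma is a finite form of an argument of \citet{BS74}.

\begin{lemma}
\label{lem:variation}
For every $K$ there are $w_0,\dots,w_K$ and $g_0,\dots,g_K$ as in (F3) such that, for all $w\in X$ and all $0\le i_0<\dots<i_r\le K$,
\[
 \Big(\sum_{l=1}^r|\ip{g_{i_l}-g_{i_{l-1}}}{w}|^q\Big)^{1/q}\le C_1\norm w.
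\]
\end{lemma}

\begin{proof}
Start from a very long sequence as in (F3).
For each $s\le2K$, fix a finite $\frac13$-net of $[-1,1]^s$ in the $\ell_1$ norm.
Color each increasing $s$-tuple of indices by the list of integers $\lfloor3\norm{\sum_lb_lg_{i_l}}\rfloor$, with $b$ ranging over the net.
By Ramsey's theorem, there is a subsequence of length $K(K+1)$ on which all these colorings are constant.
Keep the matching $w_j$ and renumber from $0$.
Then, for each $b\in[-1,1]^s$, the norm $\norm{\sum_lb_lg_{i_l}}$ varies by at most $1$ over the increasing $s$-tuples.

Divide the indices into $K$ consecutive blocks $\{n_l,\dots,n_l+K\}$.
For $r\le K$ and $a\in\mathbb{R}^r$ with $\norm a_p\le1$, put
\[
 \nu(a):=\Big\Vert\sum_{l=1}^ra_l(g_{n_l+1}-g_{n_l})\Big\Vert.
\]
Let $A\subset\{1,\dots,r\}$, and let $a_A$ be $a$ with the coordinates outside $A$ set to zero.
For $j=1,\dots,K$, the vector
\[
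 \sum_{l\in A}a_l(g_{n_l+1}-g_{n_l})+\sum_{l\notin A}a_l(g_{n_l+j}-g_{n_l+j-1})
\]
has norm at most $\nu(a)+1$.
On averaging over $j$, the second sum telescopes to a vector of norm at most $2r/K\le2$.
Hence $\nu(a_A)\le\nu(a)+3$.

For signs $\sigma$, apply this bound to the vector $\sigma a=(\sigma_la_l)_l$ and to the two sets on which $\sigma$ is constant.
This gives $\nu(a)\le2\nu(\sigma a)+6$.
Averaging over $\sigma$ and using type $p$, we get $\nu(a)\le4T+6$.
Consequently $\norm{\sum_la_l(g_{j_l}-g_{i_l})}\le4T+7$ whenever $i_1<j_1<i_2<j_2<\dots$.

For $0\le i_0<\dots<i_r\le K$, treat odd and even $l$ separately to obtain
$\norm{\sum_la_l(g_{i_l}-g_{i_{l-1}})}\le C_1$.
The lemma follows by the duality of $\ell_p$ and $\ell_q$.
\end{proof}

Take $K=2^D$ and identify the nodes with dyadic intervals $(a,b]$.
Define
\[
 x_{(a,b]}(w):=\frac{\ip{g_b-g_a}{w}}{C_1},\qquad
 m_{(a,b]}(w):=\frac1{C_1}\max_{a\le i_0<\dots<i_r\le b}\Big(\sum_{l=1}^r|\ip{g_{i_l}-g_{i_{l-1}}}{w}|^q\Big)^{1/q}.
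\]
By Lemma~\ref{lem:variation}, each mass is a seminorm bounded by $\norm\cdot$.
It is thus $1$-Lipschitz and at most $1$ on $B_X$.
Since $|x_v|\le m_v$, conditions B1 and B3 hold.
Concatenating the maximizing chains of the two halves of an interval gives B2.
For $j\in(a,b]$ we have $x_{(a,b]}(w_j)=1/(2C_1)$, which gives B4 with $\gamma=1/(2C_1)$.

The parameters $q$ and $\gamma$ do not depend on $D$.
Letting $D\to\infty$ in Lemma~\ref{lem:tree} shows that $\err_N(B_X)\ge c$ for every $N$.
This proves Theorem~\ref{thm:dichotomy}.

\subsection{Proof of Corollary~\ref{cor:separation}}

Let $Y$ be the space in (F5).
Its dual is not reflexive, so it has a separable closed subspace $X$ that is not reflexive, and hence not superreflexive.
The space $X^*$ is a quotient of $Y^{**}$.
Type passes to biduals and to quotients, so $X^*$ has type $2$ and $\Rad_N(B_X)=O(N^{-1/2})$.
Theorem~\ref{thm:dichotomy}(b) gives the remaining claim.
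\hfill$\Box$

\end{document}
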